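# A Bound on Overfitting in Observable Operator Models and an Associated Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

The *error controlling* (EC) algorithm for observable operator models (OOMs) has been observed not to overfit when the model dimension is far too large. We prove such a property for EC and for the closely related spectral algorithm, and we locate its limit. Suppose that a process of dimension $d$ is learnt with dimension $m$, from $r\times r$ counting matrices over equiprobable events and $n\to\infty$ independent observations. For a class of processes containing all hidden Markov models with positive transition probabilities, and for all $m\le r^{1-\gamma}$, the surplus dimensions change the normalized log-likelihood of any test sequence by at most $r^{o(1)}\sqrt{(m-d)/(rn)}$. This rate is optimal, and it is negligible beside the error of a model of the correct dimension. For uniform white noise we also solve the regime $m/r\to\rho$ exactly. The overfitting error per symbol stays bounded below an explicit threshold $\rho_*$ and grows exponentially with the test length above it. For two symbols, $\rho_*\approx0.55$.

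## 1 Introduction

An observable operator model describes a stochastic symbol sequence by one $m\times m$ matrix for each of its $\ell$ symbols (Jaeger, 2000). OOMs include hidden Markov models (HMMs) and can be learnt by linear algebra. One collects frequencies in $r\times r$ counting matrices, compresses these by a *characterizer* $C$ and an *indicator* $Q$, and solves a linear equation. The EC algorithm of Zhao, Jaeger and Thon (2009a) chooses $C$ and $Q$ to minimize a *robustness indicator* $\kappa$, which bounds the amplification of counting errors.

Those authors made a surprising observation. On a symbolic logistic system, EC reached nearly optimal test likelihood at $m=20$ and kept it up to $m=70$, with twelve times as many parameters. They left the explanation as an open problem. Their own bound cannot supply it: once $m$ exceeds the true dimension $d$, the indicator $\kappa$ grows like $\sqrt n$ and cancels the decay of the counting errors.

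Later work made EC constructive (Zhao et al., 2009b) and showed that, apart from a normalization, it is the spectral algorithm of Hsu et al. (2012); see Thon and Jaeger (2015). The guarantees of Hsu et al. assume $m=d$. Kulesza et al. (2014) showed that $m<d$ can cause arbitrarily large errors. The generalization bounds of Balle and Mohri (2018) allow oversized automata, but they hold uniformly over a model class and do not describe the model that this algorithm selects. The closest analogue we know is the near cancellation of spurious poles and zeros in Padé approximants of noisy series (Gilewicz and Pindor, 1997), which concerns a single operator.

The main result of this article (Proposition 5) is that surplus dimensions are asymptotically free of charge. Their effect on the normalized log-likelihood of a test sequence of any length is at most

$$r^{o(1)}\sqrt{\frac{m-d}{r\,n}} .$$

Counting parameters would suggest a squared error of order $\ell m^2/n$. The actual excess is much smaller than $1/n$, the usual price of one parameter. Our second result (Proposition 6) shows, for white noise, that the protection ends in a sharp phase transition when $m$ is a definite fraction of $r$.

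The cause is the minimization of $\kappa$. It makes EC spend its surplus dimensions on the directions in which the noise of one counting matrix is largest. In those directions the noise of the other counting matrices has ordinary size, and the learning equation divides the latter by the former.

Both results concern the leading error term as $n\to\infty$. They assume independent observations, as is usual in the theory of spectral learning, whereas the original experiment counted overlapping windows of one sequence.

Section 2 fixes the setting. Section 3 derives the limit law of the overfitting error and bounds it. Section 4 computes the threshold, and Section 5 concludes.

## 2 The Basics of OOM Learning

**The probability matrices.** Let $(X_t)_{t\in\mathbb Z}$ be a stationary process over an alphabet $O$ of $\ell\ge2$ symbols. We assume that it has a minimal OOM of dimension $d$, so that a word $\bar w=a_1\ldots a_t$ has probability $P(\bar w)=\mathbf 1^{\mathsf T}\tau_{a_t}\cdots\tau_{a_1}\boldsymbol w_0$.

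Partition the pasts $\ldots X_{-1}X_0$ into $r$ *indicative events* and the futures into $r$ *characteristic events*. Let $\mathsf A$, $\mathsf B$ and $\mathsf B'$ be the indices of the events containing $\ldots X_{-1}X_0$, $X_1X_2\ldots$ and $X_2X_3\ldots$, respectively. Put

$$V_{ij}=\Pr(\mathsf A=j,\ \mathsf B=i),\qquad (W_a)_{ij}=\Pr(\mathsf A=j,\ X_1=a,\ \mathsf B'=i).$$

These matrices factor as $V=\Pi\Phi$ and $W_a=\Pi\tau_a\Phi$, where $\Pi$ is $r\times d$, $\Phi$ is $d\times r$, $\mathbf 1^{\mathsf T}\Pi=\mathbf 1^{\mathsf T}$ and $\Phi\mathbf 1=\boldsymbol w_0$. The *counting matrices* $V^*$ and $W_a^*$ contain the corresponding relative frequencies. All are computed from the same $n$ independent observations of $(\mathsf A,\mathsf B,X_1,\mathsf B')$.

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

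**The learning algorithms.** Given $C\in\mathbb R^{m\times r}$ and $Q\in\mathbb R^{r\times m}$, the learning equation returns $\hat\tau_a=(CW_a^*Q)(CV^*Q)^{-1}$ and $\hat{\boldsymbol w}_0=CV^*\mathbf 1$. By EC we mean the choice of a global minimizer of

$$\kappa=\|C\|_F\,\|Q(CV^*Q)^{-1}\|_F\quad\text{subject to}\quad \mathbf 1^{\mathsf T}C=\mathbf 1^{\mathsf T}.$$

With $K=Q(CV^*Q)^{-1}C$, the learnt probabilities are

$$\hat P_m(a_1\ldots a_t)=\mathbf 1^{\mathsf T}V^*K\,W^*_{a_t}K\cdots W^*_{a_1}K\,V^*\mathbf 1. \tag{1}$$

The *spectral algorithm* uses (1) with $K$ the pseudo-inverse of the best rank-$m$ approximation of $V^*$. All results below hold for both algorithms.

**Assumptions.** We fix constants $\Lambda>1$ and $\gamma\in(0,1)$ and assume:

- **(A1)** $P(a)\ge1/\Lambda$ and $1/\Lambda\le P(\bar u\bar v)/(P(\bar u)P(\bar v))\le\Lambda$ for all symbols $a$ and words $\bar u,\bar v$.
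- **(A2)** Each indicative and each characteristic event has probability $1/r$, and $\sigma_d(rV)\ge1/\Lambda$.
- **(A3)** $\Pr(\mathsf B=\mathsf B')\le r^{-\gamma}$.

The ratio bound in (A1) extends from words to arbitrary past and future events. It holds for every state-emission HMM with positive transition probabilities, because the conditional law of the next state is then always comparable to the stationary law.

**A note on the choice of events.** Only (A1) restricts the process. To satisfy (A2) and (A3), order the futures lexicographically, order the pasts likewise when read backwards, and cut both orders at their $r$-quantiles. This is possible because all conditional symbol probabilities lie in $[\Lambda^{-2},1-\Lambda^{-2}]$, so there are no atoms.

Every cylinder is then a union of events, up to probability $2/r$. The singular values of $rV$ therefore converge to those of the conditional expectation operator between past and future, which has rank $d$. This gives (A2) for large $r$, after enlarging $\Lambda$.

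For (A3), take $h=\lfloor\log r/(2\log\Lambda)\rfloor$. Up to null sets, a characteristic event meets at most two adjacent cylinders of length $h$. So $\mathsf B=\mathsf B'$ forces the base-$\ell$ numbers $X_1\ldots X_h$ and $X_2\ldots X_{h+1}$ to differ by at most one. Their difference, together with $X_1$ and $X_{h+1}$, determines the whole word. Hence $\Pr(\mathsf B=\mathsf B')\le3\ell^2(1-\Lambda^{-2})^h$, and (A3) holds for every sufficiently small $\gamma$ and large $r$.

## 3 The Cost of Surplus Dimensions

Throughout, $d<m<r$, and $p=m-d$ is the number of surplus dimensions. We first express their effect as a sum over excursions of the learnt state into these dimensions. We then bound long and short excursions separately.

### 3.1 Error Analysis of an Oversized Model

Let $Z(j,i,a,i')$ be independent centred Gaussian variables with variances $r\Pr(\mathsf A=j,\mathsf B=i,X_1=a,\mathsf B'=i')$. Define the noise matrices

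$$E_{ij}=\sum_{a,i'}Z(j,i,a,i'),\qquad (F_a)_{i'j}=\sum_iZ(j,i,a,i').$$

They depend on one another, but each has independent entries of variance at most $\Lambda/r$. The variance matrix $rV$ of $E$ is doubly stochastic.

Let $U_1$ and $R_1$ be orthonormal bases of the ranges of $V$ and $V^{\mathsf T}$. Put

$$P_\perp=I-U_1U_1^{\mathsf T},\qquad E_\perp=P_\perp E\,(I-R_1R_1^{\mathsf T}).$$

Almost surely $E_\perp$ has distinct positive singular values $s_1>\cdots>s_{r-d}$. Let $U_2SR_2^{\mathsf T}$ be its singular value decomposition truncated to rank $p$, and set

$$T=R_2S^{-1}U_2^{\mathsf T},\qquad T_{x_1\ldots x_h}=TF_{x_h}T\cdots F_{x_1}T.$$

For the empty word $\varnothing$ this means $T_\varnothing=T$. Finally, define deterministic vectors by

$$q_\varnothing=c_\varnothing=\mathbf 1,\qquad q_{\bar ua}=V^\dagger W_aq_{\bar u},\qquad c_{b\bar v}^{\mathsf T}=c_{\bar v}^{\mathsf T}W_bV^\dagger .$$

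**Proposition 1** *Assume (A1) and (A2). As $n\to\infty$, the error $\sqrt n(\hat P_d-P)$ is asymptotically normal, and $\sqrt n\,(\hat P_m(\bar w)-\hat P_d(\bar w))$ converges in law, jointly for any finite set of words, to*

$$D(\bar w)=\frac1{\sqrt r}\sum_{\bar w=\bar u\,a\,\bar x\,b\,\bar v}\big(c_{\bar v}^{\mathsf T}F_b-c_{b\bar v}^{\mathsf T}E\big)\,T_{\bar x}\,\big(F_aq_{\bar u}-Eq_{\bar ua}\big). \tag{2}$$

*Here $a,b$ are symbols, and the words $\bar u,\bar x,\bar v$ may be empty.*

*Proof:* Put $\nu=(rn)^{-1/2}$. By the central limit theorem and Skorokhod's representation we may assume that, almost surely,

$$(V^*-V)/\nu\to E-\zeta V,\qquad (W_a^*-W_a)/\nu\to F_a-\zeta W_a,$$

where $\zeta$ is the sum of all the $Z$'s. If $U,R$ are orthonormal bases of the ranges of $C^{\mathsf T}$ and $Q$, then $K=R(U^{\mathsf T}V^*R)^{-1}U^{\mathsf T}$.

*Step 1: a block form.* Suppose that the ranges of $U$ and $R$ converge to spaces containing those of $U_1$ and $R_1$. For large $n$ we can choose convergent bases $U=[U_{1n},U_{2n}]$ and $R=[R_{1n},R_{2n}]$, with $d$ columns in the first blocks, such that $U_{2n}^{\mathsf T}V=0$ and $VR_{2n}=0$. Then also $U_{2n}^{\mathsf T}W_a=0$ and $W_aR_{2n}=0$.

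The upper left block of $U^{\mathsf T}V^*R$ has an invertible limit, and the other blocks are $\mathcal O(\nu)$. The Schur complement of the upper left block is

$$\Sigma_n=\nu\,\big(U_{2n}^{\mathsf T}E_\perp R_{2n}+o(1)\big).$$

By block elimination, the $p$ smallest singular values of $U^{\mathsf T}V^*R$ are those of $\Sigma_n$, up to factors $1+\mathcal O(\nu)$. The same argument with $m=r$ gives $\sigma_{d+i}(V^*)=\nu(s_i+o(1))$.

*Step 2: the selected subspaces.* We claim that

$$\sigma_i(U^{\mathsf T}V^*R)/\sigma_i(V^*)\to1\qquad(i\le m). \tag{3}$$

For the spectral algorithm the ratio equals one. For EC, note that $\kappa\ge\|K\|_*$, with equality for a balanced factorization of $K$. If $\mathbf 1$ is in the range of $U$, this factorization can be rotated and rescaled to satisfy $\mathbf 1^{\mathsf T}C=\mathbf 1^{\mathsf T}$. So EC minimizes $\sum_i1/\sigma_i(U^{\mathsf T}V^*R)$ subject to that range condition.

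Since $\mathbf 1=rV\mathbf 1$, the leading $m$-dimensional left singular space of $V^*$ becomes admissible after a rotation through an angle $\mathcal O(\nu)$. This changes the compressed singular values by factors $1+\mathcal O(\nu^2)$. The minimum is therefore at most $\sum_{i\le m}1/\sigma_i(V^*)+\mathcal O(\nu)$. Compression never increases a singular value, so (3) follows term by term.

Now take any subsequential limit of the two subspaces. By (3) for $i\le d$, compression to them preserves $\|V\|_F$, so they contain the ranges of $U_1$ and $R_1$. By Step 1 and (3) for $i>d$, compression to their remaining parts preserves $s_1,\ldots,s_p$. As $s_p>s_{p+1}$, these parts are the ranges of $U_2$ and $R_2$. We may thus assume that $U_{2n}\to U_2$, $R_{2n}\to R_2$ and $\Sigma_n/\nu\to S$.

*Step 3: the expansion.* Block inversion gives $K=K_1+K_2$, where

$$K_1=R_{1n}(U_{1n}^{\mathsf T}V^*R_{1n})^{-1}U_{1n}^{\mathsf T}\to V^\dagger,\qquad K_2=\tilde R\,\Sigma_n^{-1}\tilde U^{\mathsf T},$$

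with $\tilde R=(I-K_1V^*)R_{2n}$ and $\tilde U^{\mathsf T}=U_{2n}^{\mathsf T}(I-V^*K_1)$. The annihilation properties in Step 1 imply

$$\begin{aligned}
\tilde U^{\mathsf T}W_a^*/\nu&\to U_2^{\mathsf T}(F_a-EV^\dagger W_a),\\
W_a^*\tilde R/\nu&\to(F_a-W_aV^\dagger E)R_2,\\
\tilde U^{\mathsf T}W_a^*\tilde R/\nu&\to U_2^{\mathsf T}F_aR_2.
\end{aligned}$$

Likewise $\tilde U^{\mathsf T}V^*\mathbf 1/\nu\to U_2^{\mathsf T}E(I-V^\dagger V)\mathbf 1=0$ and $\mathbf 1^{\mathsf T}V^*\tilde R/\nu\to0$.

Insert $K=K_1+K_2$ in (1) and multiply out. A maximal run of $h$ consecutive factors $K_2$ contributes $\nu^{-h}\nu^{h+1}=\nu$. Terms with two or more runs are therefore $\mathcal O(\nu^2)$, and terms with a run touching either end are $o(\nu)$. The terms with one interior run sum to $\nu\sqrt r\,D(\bar w)+o(\nu)$.

The remaining term uses only $K_1$. For fixed bases it is a smooth function of the counting matrices, and it equals $P(\bar w)$ when they are exact. Its first-order term is linear in the noise and depends on the bases only through the limit $V^\dagger$. By Step 2 with $m=d$, the same holds for $\hat P_d$. The two thus agree up to $o(\nu)$ and are asymptotically normal. $\square$

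We call $D$ the *overfitting error*. In a term of (2), the state enters the surplus dimensions on reading $a$, stays there during $\bar x$, and leaves on reading $b$.

The quantile events of Section 2 need not be known in advance. They may be estimated from a separate pilot sample of size $n^{2/3}$. Then $V$ and $W_a$ depend on $n$ and converge, and the angle in Step 2 is of order $n^{-1/3}$. Its square is still $o(\nu)$, which is all that the proof requires.

### 3.2 Long Excursions

From now on $r$ is large, (A1)–(A3) hold, and $m\le r^{1-\gamma}$. Implicit constants may depend on $\ell,d,\Lambda,\gamma$. An event holds *with high probability* (w.h.p.) if, for every $L$, it fails with probability at most $r^{-L}$ for large $r$. We write $x\prec y$ if, for every $\varepsilon>0$, $|x|\le r^\varepsilon y$ w.h.p. Uniform estimates of this kind survive unions over polynomially many indices.

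We use two published results.

**(R1) The local Marchenko–Pastur law** (Ajanki et al., 2014, Corollary 1.3 and Eq. (1.13)). Let $E$ have independent centred Gaussian entries, whose variances form a doubly stochastic matrix with entries in $[1/(\Lambda r),\Lambda/r]$. Fix $\varepsilon>0$ and put $\eta_0=r^{-1+\varepsilon}$. Uniformly for $z=x+\mathrm i\eta$ with $2\le x\le6$ and $\eta_0\le\eta\le1$, all entries of

$$(EE^{\mathsf T}-z)^{-1}-\mathsf m(z)I\qquad\text{and}\qquad(E^{\mathsf T}E-z)^{-1}-\mathsf m(z)I$$

are $\prec(r\eta)^{-1/2}$. Here $\mathsf m$ is the Stieltjes transform of the Marchenko–Pastur law, and $|\mathsf m(z)|\asymp1$. Moreover, $\sigma_j(E)\ge2-\mathcal O((j/r)^{2/3})$ w.h.p. for $j\ge r^\varepsilon$. The spectral gap required in that paper follows from the lower bound on the variances.

**(R2) A norm bound** (Bandeira et al., 2023, Corollary 2.2 and Lemma 2.4; the lemma is due to Lehner, 1999). Let $H$ be a centred Hermitian Gaussian matrix of order $2r$. Suppose that $\|\mathbb EH^2\|=\mathcal O(1)$ and that the covariance matrix of its entries has norm $\mathcal O(1/r)$. Then w.h.p.

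$$\|H\|\le\inf_{\Psi\succ0}\lambda_{\max}\big(\Psi^{-1}+\mathbb E[H\Psi H]\big)+r^{-1/5}.$$

Applying (R2) with $\Psi=I$ to Hermitian dilations shows that $\|E\|\le2+o(1)$ w.h.p. It also shows that a centred Gaussian matrix with independent entries of variance $\mathcal O(1/r)$ has norm $\mathcal O(1)$ w.h.p. With (R1) and interlacing we obtain, w.h.p.,

$$2-r^{-\gamma/2}\le\sigma_{p+2d}(E)\le s_p\le s_1\le2+o(1). \tag{4}$$

**Proposition 2** *Let $\delta=r^{-\gamma/10}$. W.h.p., $\|U_2^{\mathsf T}F_aR_2\|=\mathcal O(\delta)$ for all $a$. Consequently $\|T_{\bar x}\|\le(\mathcal O(\delta))^{|\bar x|}$ for all words $\bar x$ at once.*

*Proof:* We show that adding a small multiple of $F_a$ to $E$ raises the norm only to second order. Let $\beta\in\{\pm\delta,\pm\mathrm i\delta\}$. The columns of $E+\beta F_a$ are independent, and column $j$ has covariance

$$N_j=N_j^0+\beta\Omega_j+\bar\beta\Omega_j^{\mathsf T}+\delta^2N_j^1 .$$

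Here $N_j^0=\operatorname{diag}_i(rV_{ij})$, $N_j^1=\operatorname{diag}_i(r(W_a)_{ij})$, and $(\Omega_j)_{i'i}$ is the variance of $Z(j,i,a,i')$. Each of these three matrices has nonnegative entries summing to at most one, and hence nuclear norm at most one. Also $\operatorname{tr}N_j^0=1$, $\sum_jN_j^0=I$ and $\sum_jN_j^1\preceq I$.

The matrix $\Omega=\sum_j\Omega_j$ has row and column sums at most one, so $\|\Omega\|\le1$. By (A1) and (A3), $\operatorname{tr}\Omega_j\le\Lambda r^{-\gamma}$ and $\operatorname{tr}\Omega\le r^{1-\gamma}$.

Put $\Delta=\beta\Omega+\bar\beta\Omega^{\mathsf T}$. Apply (R2) to the Hermitian dilation $H$ of $E+\beta F_a$, with $\Psi=\operatorname{diag}((I-\Delta)^{-1},I)$. The matrix $\Psi^{-1}+\mathbb E[H\Psi H]$ is block diagonal. Its first block is

$$I-\Delta+\sum_jN_j\preceq(2+\delta^2)I.$$

Its second block is diagonal, with entries

$$1+\operatorname{tr}\big((I-\Delta)^{-1}N_j\big)=2+2\operatorname{Re}\beta\,\operatorname{tr}\Omega_j+\operatorname{tr}(\Delta N_j^0)+\mathcal O(\delta^2)=2+\mathcal O(\delta^2).$$

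Thus $\|E+\beta F_a\|\le2+\mathcal O(\delta^2)$ w.h.p.

Since $U_2^{\mathsf T}ER_2=S$, every complex unit vector $y$ satisfies

$$s_p+\operatorname{Re}\big(\beta\,y^*U_2^{\mathsf T}F_aR_2\,y\big)\le\|E+\beta F_a\|.$$

By (4) and the four choices of $\beta$, the numerical radius of $U_2^{\mathsf T}F_aR_2$ is $\mathcal O(\delta)$. The norm is at most twice the numerical radius. $\square$

### 3.3 Short Excursions

Norm estimates bound a short excursion in (2) only by $\mathcal O(\sqrt r)$. The necessary cancellation comes from two symmetries. A *column flip* multiplies each $Z(j,i,a,i')$ by a sign $\xi_j$. A *row flip* multiplies it by a sign $\xi_i$. Both preserve the law of $Z$.

Fix one of these two groups, and call a function of $Z$ *invariant* if the group leaves it unchanged. Call a random vector $v$ *diffuse* if

$$h^{\mathsf T}v\prec r^{-1/2}\|h\|\qquad\text{uniformly over invariant random vectors }h.$$

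Diffuseness is preserved by finite sums, by scalar factors $\prec1$, and by invariant matrices of norm $\prec1$. If $v,v'$ are diffuse and $A$ is invariant, a singular value decomposition of $A$ gives

$$v^{\mathsf T}Av'\prec\|A\|_*/r. \tag{5}$$

**The basic examples.** Let $F$ be $E$ or some $F_a$, and let $y$ be deterministic with entries $\mathcal O(r^{-1/2})$. Then $Fy$ is column-diffuse and $F^{\mathsf T}y$ is row-diffuse.

Indeed, write either vector as $N\mathbf 1$, where the columns of $N$ collect the contributions of the separate values of $j$, respectively $i$. The entries of $N$ are independent Gaussians of variance $\mathcal O(r^{-2})$, so $\|N\|\prec r^{-1/2}$. A uniformly random flip replaces $h^{\mathsf T}N\mathbf 1$ by $h^{\mathsf T}N\xi$, and Hoeffding's inequality gives the claim.

This applies to every column $y$ of $U_1$ or $R_1$. By (A2), such a vector is $Vy'$ or $V^{\mathsf T}y'$ with $\|y'\|\le\Lambda r$. As $V_{ij}\le\Lambda/r^2$, its entries are at most $\Lambda^2r^{-1/2}$ in absolute value.

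The difficulty is that $E_\perp$ respects neither symmetry. We deal with its two projections one after the other, each as a rank-$d$ perturbation $\tilde M=M-YY^{\mathsf T}$:

| case | group | $M$ | $Y$ | $\tilde M$ |
|---|---|---|---|---|
| (i) | row flips | $E^{\mathsf T}E$ | $E^{\mathsf T}U_1$ | $E^{\mathsf T}P_\perp E$ |
| (ii) | column flips | $P_\perp EE^{\mathsf T}P_\perp$ | $P_\perp ER_1$ | $E_\perp E_\perp^{\mathsf T}$ |

In each case $M$ is invariant and the columns of $Y$ are diffuse. Put $\Gamma=U_2S^{-2}U_2^{\mathsf T}$.

**Proposition 3** *Let $v$ be a real diffuse vector.*

*(a) In both cases, $u^{\mathsf T}v\prec r^{-1/2}$ simultaneously for all unit eigenvectors $u$ of $\tilde M$ with eigenvalue at least $3$.*

*(b) In case (ii), $\Gamma v$ is diffuse.*

*Proof:* Fix a small $\varepsilon>0$. Let $z=x+\mathrm i\eta$ with $3\le x\le5$ and $\eta_0\le\eta\le1$, and put $G=(M-z)^{-1}$ and $\tilde G=(\tilde M-z)^{-1}$. Resolvents are $r^2$-Lipschitz in this region. A union bound over a fine grid therefore makes the estimates below simultaneous in $z$.

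Taking the imaginary part of the trace in (R1), and using interlacing, we find that w.h.p.

$$\text{each interval in }[2,6]\text{ of length }w\ge\eta_0\text{ contains }\mathcal O(rw)\text{ eigenvalues of }M. \tag{6}$$

Hence $\|G\|_*=\mathcal O(r\log r)$. We shall use the identity

$$\tilde G=G+GY(I-Y^{\mathsf T}GY)^{-1}Y^{\mathsf T}G, \tag{7}$$

and first show that the inverse in it is $\mathcal O(1)$ w.h.p.

In case (i),

$$I-Y^{\mathsf T}GY=-z\,U_1^{\mathsf T}(EE^{\mathsf T}-z)^{-1}U_1 .$$

A random row flip conjugates $(EE^{\mathsf T}-z)^{-1}$ by a diagonal sign matrix. The contribution of its off-diagonal entries thus has the law of a Rademacher chaos of degree two. By hypercontractivity this is $\prec$ its conditional standard deviation, which is $\prec(r\eta)^{-1/2}$ by (R1). Consequently $U_1^{\mathsf T}(EE^{\mathsf T}-z)^{-1}U_1=\mathsf m(z)I+o(1)$ w.h.p., and the inverse is bounded. Column flips give in the same way

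$$R_1^{\mathsf T}(E^{\mathsf T}E-z)^{-1}R_1=\mathsf m(z)I+o(1). \tag{8}$$

In case (ii),

$$I-Y^{\mathsf T}GY=-z\,R_1^{\mathsf T}(E^{\mathsf T}P_\perp E-z)^{-1}R_1 .$$

Expand the right side by (7) for case (i). For a column $q$ of $R_1$, the vector $(E^{\mathsf T}E-z)^{-1}q$ is row-invariant. Its squared norm is $\eta^{-1}\operatorname{Im}q^{\mathsf T}(E^{\mathsf T}E-z)^{-1}q=\mathcal O(1/\eta)$. Its products with the columns of $E^{\mathsf T}U_1$ are therefore $\prec(r\eta)^{-1/2}$. The correction to (8) is $\prec1/(r\eta)$, and the inverse is again bounded.

In both cases, (5) and (7) now give, for invariant unit vectors $h$,

$$v^{\mathsf T}\tilde Gv\prec1,\qquad h^{\mathsf T}\tilde Gv\prec r^{-1/2}/\eta. \tag{9}$$

W.h.p. all eigenvalues of $\tilde M$ are below $5$. If $u$ has eigenvalue $x\ge3$, then

$$(u^{\mathsf T}v)^2\le\eta_0\operatorname{Im}v^{\mathsf T}\tilde G(x+\mathrm i\eta_0)v\prec\eta_0 .$$

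As $\varepsilon$ is arbitrary, this proves (a).

For (b), use (4) to choose $\theta\ge3$ with $s_{p+1}^2<\theta<s_p^2$. Then

$$\Gamma=-\frac1{2\pi\mathrm i}\oint z^{-1}\tilde G(z)\,dz$$

around the rectangle with corners $\theta\pm\mathrm i$ and $5\pm\mathrm i$. By (9) and complex conjugation, the part with $|\operatorname{Im}z|\ge\eta_0$ contributes $\prec r^{-1/2}$ to $h^{\mathsf T}\Gamma v$.

Each remaining segment, at $x=\theta$ or $x=5$, contributes a matrix $\phi_x(\tilde M)$ with

$$|\phi_x(\mu)|=\mathcal O\big(\eta_0/|\mu-x-\mathrm i\eta_0|\big).$$

To see this, write $z^{-1}=x^{-1}+\mathcal O(|\eta|)$ and use $\int_{-\eta_0}^{\eta_0}(y-\mathrm i\eta)^{-1}d\eta=2\arctan(\eta_0/y)$ for real $y\ne0$. It follows that

$$\|\phi_x(\tilde M)v\|^2=\mathcal O\big(\eta_0\operatorname{Im}v^{\mathsf T}\tilde G(x+\mathrm i\eta_0)v\big)\prec\eta_0.$$

Again $\varepsilon$ is arbitrary, so $h^{\mathsf T}\Gamma v\prec r^{-1/2}$. $\square$

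This argument needs no lower bound on the gap $s_p-s_{p+1}$. That is essential, since the algorithm cuts the spectrum in the middle of the noise.

**Proposition 4** *Let $c$ and $q$ be columns of $U_1$ and $R_1$, and let $F,F'\in\{E\}\cup\{F_a:a\in O\}$. For each fixed word $\bar x$,*

$$c^{\mathsf T}F'\,T_{\bar x}\,Fq\prec\sqrt p/r.$$

*Proof:* We work in case (ii). Since $T=E_\perp^{\mathsf T}\Gamma$, each noise matrix $F$ satisfies

$$FT=(FE^{\mathsf T}P_\perp)\Gamma-(FR_1)Y^{\mathsf T}\Gamma. \tag{10}$$

The matrix $FE^{\mathsf T}P_\perp$ is column-invariant. By Proposition 3(b) and (5), $FT$ therefore maps diffuse vectors to diffuse vectors. By induction on $|\bar x|$, the quantity to be bounded is $c^{\mathsf T}F'Tv$ for a diffuse $v$. By (10) it equals

$$h^{\mathsf T}\Gamma v-(c^{\mathsf T}F'R_1)\,Y^{\mathsf T}\Gamma v,\qquad h=P_\perp EF'^{\mathsf T}c.$$

Here $c^{\mathsf T}F'R_1\prec r^{-1/2}$, and $Y^{\mathsf T}\Gamma v\prec p/r$ by Proposition 3(a). So the second term is $\prec\sqrt p/r$.

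The vector $h$ is invariant, and $\|h\|\prec1$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M$, with unit eigenvectors $g_i$. If $\mu_i\ge3$, then $E^{\mathsf T}P_\perp g_i$ is an eigenvector of $E^{\mathsf T}P_\perp E$ of norm $\sqrt{\mu_i}$. Since $F'^{\mathsf T}c$ is row-diffuse, Proposition 3(a) in case (i) gives

$$g_i^{\mathsf T}h\prec r^{-1/2}\qquad(\mu_i\ge3). \tag{11}$$

Take $\varepsilon<\gamma$ and $w=p\eta_0=o(1)$. By (4) and interlacing, $\mu_{p+d}\ge4-o(1)$. Split $h=h_1+h_2$, where $h_1$ is the projection on the $g_i$ with $\mu_i\ge\mu_{p+d}-w$. Both parts are invariant. By (6) there are $\mathcal O(pr^\varepsilon)$ such indices, so $\|h_1\|\prec r^{\varepsilon/2}\sqrt{p/r}$. Since $\Gamma v$ is diffuse,

$$h_1^{\mathsf T}\Gamma v\prec r^{\varepsilon/2}\sqrt p/r.$$

Now let $u_i$ be a column of $U_2$. It satisfies $(M-s_i^2)u_i=YY^{\mathsf T}u_i$, and $s_i^2\ge\mu_{p+d}$ by interlacing. Inverting on the span of the remaining $g_i$, we get

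$$h_2^{\mathsf T}u_i=\big[(M-s_i^2)^{-1}h_2\big]^{\mathsf T}Y\cdot Y^{\mathsf T}u_i.$$

For $x\in[\mu_{p+d},5]$, estimates (6) and (11) give $\|(M-x)^{-1}h_2\|^2\prec1/w\le r/p$. Apply the diffuseness of $Y$ on a fine deterministic grid of values of $x-\mu_{p+d}$. This shows that the first factor above is $\prec p^{-1/2}$. The second factor and $u_i^{\mathsf T}v$ are both $\prec r^{-1/2}$ by Proposition 3(a). Summing over the $p$ columns gives $h_2^{\mathsf T}\Gamma v\prec\sqrt p/r$. As $\varepsilon$ is arbitrary, the proof is complete. $\square$

### 3.4 The Bound on Overfitting

**Proposition 5** *Assume (A1)–(A3) and $d<m\le r^{1-\gamma}$. For all $\varepsilon,L>0$ and all $r\ge r_0(\varepsilon,L,\ell,d,\Lambda,\gamma)$, with probability at least $1-r^{-L}$,*

$$\sup_{\bar w\ne\varnothing}\frac{|D(\bar w)|}{|\bar w|\,P(\bar w)}\le r^\varepsilon\sqrt{\frac{m-d}{r}} .$$

*Proof:* The vector $q_{\bar u}$ lies in the range of $R_1$. The $i$-th entry of $Vq_{\bar u}$ is the probability of $\bar u$ followed by the $i$-th characteristic event, which is at most $\Lambda P(\bar u)/r$. By (A2), $\|q_{\bar u}\|\le\Lambda^2\sqrt r\,P(\bar u)$. Similarly, $c_{\bar v}$ lies in the range of $U_1$, and $\|c_{\bar v}\|\le\Lambda^2\sqrt r\,P(\bar v)$.

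Let $\omega_h$ be the largest absolute value of the quantities in Proposition 4 with $|\bar x|=h$. A term of (2) with $|\bar x|=h$, including the prefactor, is then $\mathcal O(\sqrt r\,P(\bar u)P(\bar v)\,\omega_h)$. There are at most $|\bar w|$ such terms, and (A1) gives $P(\bar w)\ge\Lambda^{-2h-5}P(\bar u)P(\bar v)$. The supremum is therefore

$$\mathcal O\Big(\sqrt r\sum_{h\ge0}\Lambda^{2h}\omega_h\Big).$$

The terms of the sum with $h\le20/\gamma$ are $\prec\sqrt p/r$ by Proposition 4. By Proposition 2, the others add up to $\mathcal O(r^{-2})$ w.h.p. $\square$

The normalized log-likelihood of a test sequence is $|\bar w|^{-1}\log_\ell\hat P_m(\bar w)$. By Proposition 1, $\sqrt n$ times its change between dimensions $d$ and $m$ converges to $D(\bar w)/(|\bar w|P(\bar w)\ln\ell)$. Proposition 5 bounds these limits for all test sequences at once, however long or atypical.

The bound tends to zero as $r$ grows. The error of the correctly sized model does not: already $\sqrt n(\hat P_d(a)-P(a))$ has limiting variance $P(a)(1-P(a))$ for every $r$. With large counting matrices, then, a learner who knows only a crude upper bound on $d$ has asymptotically the same error law as one who knows $d$.

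## 4 The Overfitting Threshold

We now let $m$ be proportional to $r$, in the case where every dimension after the first can fit only noise. The $X_t$ are independent and uniform, so $d=1$. The events are the strings of length $k$, as in the original EC algorithm, so $r=\ell^k$.

For $\rho\in(0,1)$ define $\vartheta\in(0,\pi/2)$, $g$ and $\lambda$ by

$$\rho=\frac{2\vartheta-\sin2\vartheta}{\pi},\qquad g=\frac{\tan\vartheta-\vartheta}{\pi},\qquad\lambda=\rho+(\ell-1)g.$$

As $\rho$ runs from $0$ to $1$, $\lambda$ increases from $0$ to $\infty$. Let $\rho_*$ be the point where $\lambda=1$.

**Proposition 6** *Let $k\to\infty$ and $m/r\to\rho\in(0,1)$. For each $t$, the vector $(D(\bar w))_{|\bar w|=t}$ converges in law to a centred Gaussian vector $D_\infty$. Put*

$$\mathcal E_t=\sum_{|\bar w|=t}\frac{\mathbb E\,D_\infty(\bar w)^2}{P(\bar w)} .$$

*(a) If $\rho<\rho_*$, then*

$$\lim_{t\to\infty}\frac{\mathcal E_t}{t}=\frac{(\ell-1)\rho}{1-\ell\rho^2}\left[(\ell+1-2\ell\rho)\rho+\frac{(\ell+1-2\rho)(1-\rho)}{1-\lambda}\right].$$

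*(b) If $\rho=\rho_*$, then $\mathcal E_t\asymp t^2$ as $t\to\infty$.*

*(c) If $\rho>\rho_*$, then $\lambda>1$ and $\mathcal E_t\asymp\lambda^t$ as $t\to\infty$.*

*Proof:* Limits of random quantities are in probability. The $s_i$ have limiting density $\pi^{-1}\sqrt{4-s^2}$ on $[0,2]$ (Marchenko and Pastur, 1967). Integration gives

$$s_p\to2\cos\vartheta>0,\qquad \frac1r\sum_{i\le p}s_i^{-2}\to g.$$

The density has second moment one, so $g\ge\rho^2$ by the Cauchy–Schwarz inequality. Hence $\lambda>\ell\rho^2$.

*Step 1: a change of basis.* Let $\chi_0=1,\chi_1,\ldots,\chi_{\ell-1}$ be real functions on $O$ that are orthonormal for the uniform law. Extend them multiplicatively to words, and put $\hat D(\omega)=\sum_{\bar w}\chi_\omega(\bar w)D(\bar w)$. By Parseval's identity,

$$\sum_{|\bar w|=t}D(\bar w)^2/P(\bar w)=\sum_{|\omega|=t}\hat D(\omega)^2 .$$

In $\mathbb R^r$ use the orthonormal basis $e_\pi=r^{-1/2}\chi_\pi$, $|\pi|=k$, and write $e=e_{0\ldots0}$. Put $F^\alpha=\sum_a\chi_\alpha(a)F_a$. There is an array $\hat Z$ of independent $\mathcal N(0,1/r)$ variables, indexed by words of length $2k+1$, such that

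$$(F^\alpha)_{\pi'\pi}=\hat Z(\pi\alpha\pi'),\qquad E_{\pi'\pi}=\hat Z(\pi\pi'0).$$

Define shifts by $L_\alpha e_{\pi0}=e_{\alpha\pi}$ and $L_\alpha e_{\pi\beta}=0$ for $\beta\ne0$, where $|\pi|=k-1$. The projection $J=I-L_\alpha^{\mathsf T}L_\alpha$ keeps the basis words whose last letter is nonzero. We can then write

$$F^\alpha=L_\alpha^{\mathsf T}E+J\Xi_\alpha,$$

where $E,\Xi_0,\ldots,\Xi_{\ell-1}$ are independent matrices of independent $\mathcal N(0,1/r)$ entries.

In the present case $q_{\bar u}=P(\bar u)\mathbf 1$, $c_{\bar v}=P(\bar v)\mathbf 1$ and $e^{\mathsf T}F^0=e^{\mathsf T}E$. Formula (2) becomes

$$\hat D(\omega')=\sum_{\omega'=0\ldots0\,\alpha\,\omega\,0\ldots0}f_\omega^{\mathsf T}z_\alpha, \tag{12}$$

where $\omega$ ends in a nonzero letter and the blocks of zeros may be empty. The vectors in (12) are

$$z_\alpha=y_\alpha-\delta_{\alpha0}\sum_\beta L_\beta y_\beta,\qquad y_\alpha=\sqrt r\,F^\alpha e,$$

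$$f_\varnothing=e,\qquad f_{\alpha\omega}=(F^\alpha T)^{\mathsf T}f_\omega=U_2U_2^{\mathsf T}L_\alpha f_\omega+T^{\mathsf T}\Xi_\alpha^{\mathsf T}Jf_\omega .$$

The $y_\alpha$ are independent standard Gaussian vectors. They involve only the column $e$ of the noise matrices, whereas the $f_\omega$ involve only the other columns. So $\hat D$ is conditionally Gaussian given the $f_\omega$, and it remains to find their limiting inner products.

*Step 2: the vectors $f_\omega$.* The left singular vectors of $E_\perp$ can be taken to form a Haar-distributed basis $\Theta$ of $e^\perp$, independent of the $s_i$. Hence

$$f_{\alpha\omega}=\Theta\big[I_p\,\Theta^{\mathsf T}L_\alpha f_\omega+S^{-1}G_\alpha Jf_\omega\big]. \tag{13}$$

Here $I_p$ projects on the first $p$ coordinates and $S^{-1}$ is padded with zeros. The $G_\alpha$ have independent $\mathcal N(0,1/r)$ entries and are independent of one another and of $(\Theta,S)$.

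We reveal these matrices one product at a time, following Bolthausen (2014) and, for Haar matrices, Rangan et al. (2019). Given finitely many earlier products, such a matrix is still Gaussian, or Haar, on the orthogonal complement of the vectors involved. Suppose that a new vector has norm tending to $\sigma$, and that its projection on the span of the earlier vectors tends to zero. Then its image can be written as $\sigma\zeta+o(1)$, where $\zeta\sim\mathcal N(0,I/r)$ is *fresh*, that is, independent of everything revealed so far.

We claim that there are constants $\varsigma_j>0$ and fresh vectors $\zeta_\omega$ such that

$$f_{\alpha\omega}=\rho L_\alpha f_\omega+\varsigma_{|\omega|+1}\zeta_{\alpha\omega}+o(1). \tag{14}$$

We argue by induction, listing words in order of length. Put $\zeta_\varnothing=e$, $\varsigma_0=1$ and $L_{\alpha_1\ldots\alpha_i}=L_{\alpha_1}\cdots L_{\alpha_i}$. For the words already treated, (14) gives

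$$f_\omega=\sum_{\omega=\omega_1\omega_2}\rho^{|\omega_1|}\varsigma_{|\omega_2|}L_{\omega_1}\zeta_{\omega_2}+o(1).$$

The vectors $L_{\omega_1}\zeta_{\omega_2}$ belonging to different pairs $(\omega_1,\omega_2)$ are asymptotically orthogonal, also after multiplication by $J$. For different $\omega_2$ this follows from independence. For $\omega_2=\varnothing$ they are different basis vectors, and $J$ annihilates them. For a common $\omega_2\ne\varnothing$, note that two different shifts of bounded length have the same nonzero image on only $\mathcal O(1)$ basis words, so the relevant normalized trace tends to zero.

If $\omega_2\ne\varnothing$, a further shift retains the fraction $1/\ell$ of the squared norm of $L_{\omega_1}\zeta_{\omega_2}$. If $\omega_2=\varnothing$, it retains all of it. For $|\omega|=j$, the limits $\varphi_j$ of $\|f_\omega\|^2$ and $\psi_j$ of $\|L_\alpha f_\omega\|^2$ therefore exist, and

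$$\psi_j=\rho^{2j}+(\varphi_j-\rho^{2j})/\ell,\qquad\|Jf_\omega\|^2\to\varphi_j-\psi_j. \tag{15}$$

The same orthogonality shows that $L_\alpha f_\omega$ and $Jf_\omega$ are new vectors for $\Theta^{\mathsf T}$ and $G_\alpha$ in the above sense. Their images are $\sqrt{\psi_j}\,\zeta'+o(1)$ and $\sqrt{\varphi_j-\psi_j}\,\zeta''+o(1)$, with $\zeta',\zeta''$ fresh. The bracket in (13) thus equals $\rho\,\Theta^{\mathsf T}L_\alpha f_\omega+x$, where

$$x=\sqrt{\psi_j}\,(I_p-\rho I)\zeta'+\sqrt{\varphi_j-\psi_j}\,S^{-1}\zeta''+o(1).$$

This vector is asymptotically orthogonal to $\zeta'$ and to all earlier vectors, and

$$\|x\|^2\to\rho(1-\rho)\psi_j+g(\varphi_j-\psi_j)=:\varsigma_{j+1}^2>0 .$$

Hence $\Theta x=\varsigma_{j+1}\zeta_{\alpha\omega}+o(1)$, which proves (14). It also gives

$$\varphi_{j+1}=\rho\psi_j+g(\varphi_j-\psi_j),\qquad\varphi_0=1. \tag{16}$$

*Step 3: summation.* All conditional covariances in (12) converge to constants, so the limit is Gaussian. Distinct $f_\omega$ are asymptotically orthogonal. For $|\omega|=j$, the product $(L_\alpha f_\omega)^{\mathsf T}f_{\omega'}$ tends to $\rho\psi_j$ if $\omega'=\alpha\omega$, and to zero otherwise. Thus $f_\omega^{\mathsf T}z_\alpha$ has limiting variance $(1+\delta_{\alpha0})\varphi_j$, and its covariance with $f_{\alpha\omega}^{\mathsf T}z_0$ tends to $-\rho\psi_j$. No other covariances survive within one sum (12).

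Words of length $t$ that end in $0$ contribute $\mathcal E_{t-1}$. Among the remaining words, each pair $(\alpha,\omega)$ with $|\omega|<t$ occurs exactly once. There are $(\ell-1)\ell^{j-1}$ choices of $\omega$ of length $j$. Put

$$u_j=\ell^{j-1}\rho^{2j},\qquad v_j=\ell^{j-1}(\varphi_j-\rho^{2j}).$$

Then $\mathcal E_1=0$ and

$$\mathcal E_t-\mathcal E_{t-1}=(\ell-1)\Big[(\ell+1)\sum_{j=1}^{t-1}(u_j+v_j)-2\rho\sum_{j=1}^{t-2}(\ell u_j+v_j)\Big]. \tag{17}$$

By (15) and (16), $v_{j+1}=\lambda v_j+\rho(1-\rho)(\ell\rho^2)^j$ with $v_0=0$. Therefore

$$v_j=\rho(1-\rho)\,\frac{\lambda^j-(\ell\rho^2)^j}{\lambda-\ell\rho^2}.$$

If $\lambda<1$, summing the geometric series in (17) gives (a). In every case $v_j\asymp\lambda^j$, $u_j=o(v_j)$ and $\ell+1>2\rho$. These facts give (b) and (c). $\square$

We collect some consequences.

- **The threshold.** It is $\rho_*\approx0.55$, $0.38$ and $0.16$ for $\ell=2$, $4$ and $16$, respectively. For large alphabets, $\rho_*\sim4/\ell$.

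- **The size of the effect.** The quantity $\mathcal E_t/n$ measures the $\chi^2$ distance between the oversized and the correctly sized model. In these units a regular maximum likelihood estimator pays $1/n$ per parameter. For $\ell=2$ and $m=r/4$, part (a) gives about $0.98/n$ per symbol, although the learnt operators have $r^2/8$ entries.

- **Optimality of Proposition 5.** For nonzero $\alpha,\beta$ and any $p$, (12) shows that $\hat D(\alpha\beta)$ is conditionally Gaussian with variance $\|U_2^{\mathsf T}L_\beta e\|^2$. This is the squared projection of a unit vector on a uniformly random $p$-dimensional subspace of $e^\perp$, and so is of order $p/r$. The rate $\sqrt{(m-d)/r}$ therefore cannot be improved.

- **The role of error control.** Take $m=2$ and fix the surplus unit directions $u,v\perp e$ without looking at the data. Step 3 of Proposition 1 then applies with $T=vu^{\mathsf T}/(u^{\mathsf T}Ev)$. For $\beta\ne0$ it gives
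$$\hat D(\alpha\beta)=(u^{\mathsf T}z_\alpha)\,\frac{(L_\beta e)^{\mathsf T}Ev}{u^{\mathsf T}Ev}.$$
Unless $u=\pm L_\beta e$, the fraction is a Cauchy variable. Without error control, a single surplus dimension already produces infinite variance.

## 5 Conclusions and Future Work

We have analysed the resistance of EC to overfitting that Zhao, Jaeger and Thon observed, and found that

- for every OOM satisfying (A1), EC and the spectral algorithm on equiprobable events lose asymptotically nothing when the dimension is overestimated, up to $m=r^{1-\gamma}$;
- the remaining effect has order $\sqrt{(m-d)/(rn)}$, up to a factor $r^{o(1)}$, and this order is attained;
- for uniform white noise, the error per symbol stays bounded up to an explicit fraction of $r$ and grows exponentially beyond it.

In this setting, overfitting is governed by the ratio $m/r$ and not by the number of parameters. Several questions remain open.

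- We let $n\to\infty$ before $r\to\infty$. We have not determined how large $n$ must be for a given $r$.
- Overlapping windows of one training sequence break the sign symmetries of Section 3.3. They appear to require a local law for correlated noise.
- Strings of very unequal probability violate (A2). The leading noise directions may then concentrate on a few strings, and the behaviour may differ.
- We computed the threshold only for white noise. We conjecture that a positive threshold exists under (A1)–(A3) in general.
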